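# Sharp mixing, moment and tuning conditions for the almost sure accuracy of a simulated Bayesian estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohatsu-Higa, Vayatis and Yasuda replace the transition density of a stationary Markov chain by a simulated kernel estimate. They state that the resulting Bayesian estimator of a scalar parameter is almost surely within $O(N^{-1/2})$ of the exact one. Their hypotheses include a mixing rate $O(k^{-5})$, twelve moments, and an error $\delta_N\to0$ in the approximated score.

We keep their other hypotheses, replace 5 and 12 by any $a>0$ and $r\ge4$, and take any nonincreasing $\delta_N\ge N^{-1/2}$. The stated bound holds for all models in this class if and only if $a>1/2$ and $\delta_N=O(N^{-1/2})$. Strong consistency holds for all models and all $\delta_N\to0$ if and only if $a(r-2)>1$. When $(a-1)(r-4)>6$, which covers the original exponents, we find the exact worst-case order of the error. Otherwise we find it up to a factor $N^\varepsilon$. The lower bounds use specially built simulators, not Euler schemes. The upper bound uses a Bernstein inequality for $\alpha$-mixing Markov chains whose exceptional event does not depend on the function being summed.

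## 1 Introduction

We study two estimators built from observations $Y_0,\dots,Y_N$ of a stationary Markov chain. The first is the posterior mean

$$E_N[f]=\frac{\int f(\theta)\,\mu_\theta(Y_0)\prod_{i=1}^Np_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}{\int \mu_\theta(Y_0)\prod_{i=1}^Np_\theta(Y_{i-1},Y_i)\,\pi(\theta)d\theta}.\tag{1.1}$$

The second, $\hat E_N[f]$, replaces the transition density $p_\theta$ by a kernel estimate $\hat p^N_\theta$ computed from simulations of an approximating process. The main theorem of Kohatsu-Higa, Vayatis and Yasuda [8, Theorem 2.5] states that

$$|E_N[f]-\hat E_N[f]|=O(N^{-1/2})\quad\text{a.s.}\tag{1.2}$$

A longer account appeared as [9]. All our comparisons refer to the hypotheses of [8].

That theorem also states that each estimator is almost surely within $O(N^{-1/2})$ of $f(\theta_0)$, and it deduces (1.2) from this. The classical law of the iterated logarithm rules out this route. It does not rule out (1.2), because both estimators use the same data. We ask what the hypotheses of [8] really imply about the difference, and how far they can be weakened.

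Let the mixing coefficients be $O(k^{-a})$. Let the log-densities and their first two derivatives have $r\ge4$ moments. Let the approximated score have $L^4$ error $O(\delta_N)$, where $N^{-1/2}\le\delta_N\downarrow0$. Under the other hypotheses of [8], and for $(a-1)(r-4)>6$, we prove that the worst-case almost sure order of the difference is

$$\min\Big\{\delta_N,\sqrt{\tfrac{\ln\ln N}{N}}\Big\}+\delta_N\sqrt{\tfrac{\ln N}{N}}.$$

So (1.2) is false under the hypotheses of [8], which put no rate on $\delta_N$. If $\delta_N=O(N^{-1/2})$, it is true with four moments and any $a>1/2$, and it can fail for $a=1/2$. We also determine when strong consistency is lost.

Kernel-simulated likelihoods were studied by Fermanian and Salanié [6] and by Kristensen and Shin [11]. Kristensen and Salanié [10] expand the error caused by such approximations. The rates in these works hold in probability. An almost sure rate is a different problem, since the function being summed changes with $N$ while the data stay the same. For independent arrays this is known to produce a factor $\sqrt{\ln N}$; see Hu and Weber [7].

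For $\alpha$-mixing data, the usual tool is the Fuk–Nagaev inequality (Rio [13, Chapter 6]) followed by the Borel–Cantelli lemma. This charges the mixing error once for each function. It reaches $\sqrt{\ln N/N}$ when $(a-3)(r-4)>12$, which for $a=5$ means $r>10$. The true threshold is $r=11/2$. For $\beta$-mixing data, Berbee's coupling [2] charges the mixing error only once, but no such coupling is available for general $\alpha$-mixing sequences (Dehling [4]). We prove a substitute for Markov chains in Theorem 6.2.

Section 2 gives the hypotheses and results. Section 3 derives the upper bound from four estimates, which are proved in Section 4. Section 5 constructs the examples and deduces the tuning conditions. The Appendix contains the Bernstein inequality.

## 2 Settings and Main Theorems

### 2.1 Settings

Let $\Theta$ be a compact interval with $\theta_0$ in its interior, and let $f\in C^1(\Theta)$. A *model* consists of a prior density $\pi$ and the following objects.

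**(i) Observations.** For each $\theta$ there is a transition density $p_\theta(y,z)$ on $\mathbb R$ with invariant density $\mu_\theta$. The data $(Y_i)$ form the stationary chain for $\theta_0$. Its strong mixing coefficients are $\alpha_k$.

**(ii) Simulations.** For each $N$ there are tuning parameters $m,n,h$ and an approximating variable $X^y_{(m)}(\theta)$ with density $\tilde p^N_\theta(y,\cdot)$. We draw $n$ independent copies, independently of the data.

**(iii) Approximated densities.** For a positive probability density $K$, put

$$\hat p^N_\theta(y,z)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{X^{y,(j)}_{(m)}(\theta)-z}{h}\Big).$$

Its expectation over the simulations is $\bar p^N_\theta(y,z)$.

We write $\mu=\mu_{\theta_0}$, $\ell_\theta=\ln p_\theta$ and $\ell^N_\theta=\ln\bar p^N_\theta$. A prime or $\partial$ denotes differentiation in $\theta$. For a function $g(y,z)$, the symbols $Eg$ and $\|g\|_s$ refer to $g(Y_0,Y_1)$, and

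$$S_N(g)=\sum_{i=1}^N\big(g(Y_{i-1},Y_i)-Eg\big).$$

Positive constants $c,C$ may change from line to line.

### 2.2 Main Theorems

Fix $a>0$, $r\ge4$ and a nonincreasing sequence $\delta_N\to0$ with $\delta_N\ge N^{-1/2}$ for large $N$.

**Assumption 2.1**

**(1)** $\alpha_k=O(k^{-a})$.

**(2)** $\pi$ is continuous and positive on $\Theta$.

**(3)** $p$ and $\bar p^N$ are positive and belong to $C^{2,0,0}(\Theta\times\mathbb R^2)$. The function $\mu_\theta(y)$ is positive, bounded and continuous.

**(4)** There is a positive function $c_0\in L^2(\mu)$ such that, for $q=p$ and for every $q=\bar p^N$,
$$\int|q_\theta-q_{\theta_0}|(y,z)\,dz\ge c_0(y)|\theta-\theta_0|.$$

**(5)** For $q=p$ and $q=\bar p^N$, the following are bounded uniformly in $N$ and $\theta$:
$$\|\partial^i\ln q_\theta\|_r\ \ (i\le2),\qquad \iint|\partial^i\ln q_\theta|\,\bar p^N_{\theta_0}\mu\ \ (i\le1),\qquad \Big|\partial^2\iint(\ln q_\theta)\,\bar p^N_{\theta_0}\mu\Big|.$$

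**(6a)** Almost surely, $\sup_{N,\theta}N^{-1/2}\big|\sum_{i=1}^N\partial\ln(\hat p^N_\theta/\bar p^N_\theta)(Y_{i-1},Y_i)\big|<\infty$.

**(6b)** There is a finite function $c_1(y,z)$ with $\sqrt N|p_{\theta_0}-\bar p^N_{\theta_0}|\le c_1$ and $\sup_{N,\theta}\iint|\partial\ell^N_\theta|\,c_1\mu<\infty$.

**(6c)** With $\Delta^N_\theta=\partial\ell^N_\theta-\partial\ell_\theta$, we have $\big\|\sup_\theta|\Delta^N_\theta|\big\|_4=O(\delta_N)$.

**Remark 2.2** For $a=5$ and $r=12$ this is Assumption 2.3 of [8]. The sequence called $a_2(N)$ there is only required to tend to zero, and any such sequence is dominated by an admissible $\delta_N$.

Define

$$\lambda_N=\sqrt{\frac{\ln\ln N}{N}},\qquad \kappa(s)=\frac2s+\frac{1-1/s}{a+1},$$

$$A_N=\min\{\delta_N,\lambda_N\}+\delta_N\sqrt{\frac{\ln N}{N}},\qquad B_N=\frac{\min\{N^{\kappa(r)},\ \delta_NN^{\kappa(4)}\}}{N}.$$

**Theorem 2.3 (Upper bound)** *Under Assumption 2.1, for every $\varepsilon>0$, almost surely*

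$$|E_N[f]-\hat E_N[f]|=O(A_N+N^\varepsilon B_N)\qquad\text{and}\qquad|E_N[f]-f(\theta_0)|=O(\lambda_N).$$

**Theorem 2.4 (Lower bounds)** *Let $f(\theta)=\theta$ and let $K$ be the Gaussian kernel.*

**(i)** *There is a model satisfying Assumption 2.1, with independent observations, for which almost surely $|E_N[f]-\hat E_N[f]|\ge cA_N$ infinitely often.*

**(ii)** *There is a model satisfying Assumption 2.1, with reversible observations, for which almost surely*
$$|E_N[f]-\hat E_N[f]|\ge c\min\{1,(\ln N)^{1/r}B_N\}\quad\text{infinitely often.}$$

**Corollary 2.5** *Below, "every model" means every model satisfying Assumption 2.1, together with every $f\in C^1(\Theta)$.*

**(i)** *The bound (1.2) holds for every model if and only if $a>1/2$ and $\delta_N=O(N^{-1/2})$.*

**(ii)** *We have $\hat E_N[f]\to f(\theta_0)$ a.s. for every $(\delta_N)$ and every model if and only if $a(r-2)>1$.*

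**(iii)** *If $(a-1)(r-4)>6$, the difference is $O(A_N)$ a.s. for every model, and this order is attained. In particular it is $o(\sqrt{\ln N/N})$, and no single sequence of that smaller order works for all $(\delta_N)$.*

**(iv)** *If $(a-1)(r-4)<6$, then for some $(\delta_N)$, some model and some $\eta>0$, the difference a.s. exceeds $N^{-1/2+\eta}$ infinitely often.*

**Remark 2.6** These are worst-case statements over the abstract class of [8]. The examples take $m=N$, very small $h$ and very large $n$. We do not determine the logarithmic correction to $B_N$. Hence on the curve $(a-1)(r-4)=6$ we obtain only the worst-case order $N^{-1/2+o(1)}$.

## 3 Proof of Theorem 2.3

We may take $\varepsilon$ small. Put

$$H(\theta)=E\ell_\theta,\qquad H_N(\theta)=E\ell^N_\theta,\qquad e_N=N^{-1/2}+\delta_N\sqrt{\ln N/N}+N^\varepsilon B_N.$$

**Proposition 3.1** *Under Assumption 2.1 there are $c,C,\eta>0$ such that the following hold, with $u=|\theta-\theta_0|$.*

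**(i)** *$H\in C^2(\Theta)$, $H(\theta)-H(\theta_0)\le-cu^2$, and $S_N(\partial\ell_{\theta_0})=O(N\lambda_N)$ a.s.*

**(ii)** *$-Cu^2-Cu/\sqrt N\le H_N(\theta)-H_N(\theta_0)\le-cu^2+Cu/\sqrt N$.*

**(iii)** *A.s., for large $N$ and all $\theta$, $|S_N(\partial\ell_\theta-\partial\ell_{\theta_0})|\le N^{1-\eta}u+C$.*

**(iv)** *A.s., for large $N$ and all $\theta$, $|S_N(\Delta^N_\theta)|\le N^{1-\eta}u+CNe_N$.*

As in [8], such estimates are combined through the Laplace method. We use the following form.

**Lemma 3.2** *Let $t_N\to\theta_0$ and $D_N\ge\sqrt N$. Suppose that for all $\theta\in\Theta$, with $u=|\theta-t_N|$,*
$$-CNu^2-D_Nu\le G_N(\theta)-G_N(t_N)\le-cNu^2+D_Nu.$$
*If $w$ is positive and continuous, the mean of $f$ under the density proportional to $we^{G_N}$ is $f(t_N)+O(D_N/N)$.*

*Proof.* Normalise so that $G_N(t_N)=0$. The region $u\le1/D_N$ shows that $\int we^{G_N}$ is at least a constant times $1/D_N$. On $u\ge2D_N/(cN)$ we have $G_N\le-cNu^2/2$, so this region contributes $O(1/N)$ to $\int uwe^{G_N}$. Hence the mean of $u$ is $O(D_N/N)$. Finally, $f$ is Lipschitz. ■

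*Proof of Theorem 2.3.* Fix an outcome for which (6a) and Proposition 3.1 hold; constants may now depend on it. Take $w(\theta)=\mu_\theta(Y_0)\pi(\theta)$. Let $L_N$ and $\hat L_N$ be the sums of $\ell_\theta$ and $\ln\hat p^N_\theta$ over the $N$ observed transitions.

By (i), $H'(\theta_0)=0$ and $H''(\theta_0)<0$. So for large $N$ there is $t_N=\theta_0+O(\lambda_N)$ with $NH'(t_N)=-S_N(\partial\ell_{\theta_0})$. By (iii),

$$L_N'(\theta)=N\big(H'(\theta)-H'(t_N)\big)+O\big(N^{1-\eta}|\theta-t_N|+\sqrt N\big).\tag{3.1}$$

For large $N$, the quantity $H(\theta)-H(t_N)-H'(t_N)(\theta-t_N)$ lies between $-C(\theta-t_N)^2$ and $-c(\theta-t_N)^2$. Near $\theta_0$ this follows from the continuity of $H''$. Elsewhere it follows from uniform convergence to $H(\theta)-H(\theta_0)$. Integrating (3.1) and applying Lemma 3.2 gives

$$E_N[f]=f(t_N)+O(N^{-1/2}).\tag{3.2}$$

This proves the second assertion.

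Next, (6c) gives $|E\Delta^N_\theta|\le C\delta_N$. By (6a) and (iv), formula (3.1) therefore holds for $\hat L_N'$ with the additional error $O(N\delta_N+Ne_N)$. Hence

$$\hat E_N[f]=f(t_N)+O(\delta_N+e_N).\tag{3.3}$$

On the other hand, (6a), (i), (iii) and (iv) give

$$\hat L_N'(\theta)=NH_N'(\theta)+O\big(N^{1-\eta}|\theta-\theta_0|+N\lambda_N+Ne_N\big).$$

By (ii), Lemma 3.2 applies with centre $\theta_0$, and $\hat E_N[f]=f(\theta_0)+O(\lambda_N+e_N)$. Together with (3.2) and (3.3), this bounds the difference by $O(\min\{\delta_N,\lambda_N\}+e_N)$. ■

## 4 Proof of Proposition 3.1

### 4.1 Proof of (i) and (ii)

By (3), (5) and uniform integrability, $H$ and $H_N$ are $C^2$, with second derivatives bounded uniformly in $N$. For a Borel set $A$ we claim that

$$E\big[1_A(Y_0)(\ell^N_\theta-\ell^N_{\theta_0})\big]\le-\frac{u^2}2\int_Ac_0^2\,\mu+\frac{Cu}{\sqrt N}.\tag{4.1}$$

Indeed, write $\ell^N_\theta-\ell^N_{\theta_0}$ as the integral of its derivative. By (6b), replacing $p_{\theta_0}$ with $\bar p^N_{\theta_0}$ in the expectation changes it by at most $Cu/\sqrt N$. Pinsker's inequality and (4) then give (4.1). The same inequality holds for $\ell$ without the last term.

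Divide by $u$ and let $\theta\to\theta_0$ from each side. Since $A$ is arbitrary,

$$E[\partial\ell_{\theta_0}\mid Y_0]=0,\qquad \|\zeta_N\|_1\le C/\sqrt N,\quad\text{where }\zeta_N=E[\partial\ell^N_{\theta_0}\mid Y_0].\tag{4.2}$$

Taking $A=\mathbb R$ gives the upper bounds in (i) and (ii). The lower bound in (ii) follows from $|H_N'(\theta_0)|\le C/\sqrt N$ and Taylor's formula. By (4.2), $S_N(\partial\ell_{\theta_0})$ has stationary, ergodic, square integrable martingale differences. Such sums are $O(\sqrt{N\ln\ln N})$ a.s. (Stout [15]).

### 4.2 A maximal inequality

**Lemma 4.1** *Assume (1). Fix $s>2$, $C_0>0$ and a small $\varepsilon>0$. For an integer $M$ put $q=\lceil M^{1/(a+1)+\varepsilon/4}\rceil$ and $v(g)=q^{-1}\mathrm{Var}\,S_q(g)$. Let $\mathcal G$ consist of at most $M^{C_0}$ functions, each satisfying $|g|\le F$. With probability $1-O(M^{-\varepsilon/4})$, for all $g\in\mathcal G$ and $N\le M$,*

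$$|S_N(g)|\le C\sqrt{Mv(g)\ln M}+C\|F\|_s\,M^{\kappa(s)-1/s+\varepsilon}.\tag{4.3}$$

*If $a(1-2/s)>1$, then $v(g)\le C\|g\|_s^2$. Otherwise the first term in (4.3) can be omitted.*

*Proof.* Cover the transitions by $J=\lceil M/q\rceil$ blocks of length $q$. Then $J\alpha_q=O(M^{-\varepsilon/4})$. Let $U_j$ and $V_j$ be the sums of $g-Eg$ and of $F+EF$ over block $j$. Thus $|U_j|\le V_j$ and $\|V_j\|_s\le2q\|F\|_s$. Put

$$b=M^{\varepsilon/4}J^{1/s}q\|F\|_s\le C\|F\|_sM^{\kappa(s)-1/s+\varepsilon/2}.$$

Markov's inequality gives

$$P(\max_jV_j>b)=O(M^{-\varepsilon/4}),\qquad J\,E[V_j;V_j>b]\le Cb.$$

On $\{\max_jV_j\le b\}$, an incomplete block contributes at most $b$. On the same event we may replace each $U_j$ by the centred version of $U_j1_{\{V_j\le b\}}$, at a total cost of $Cb$. The new variables are bounded by $2b$ and have variance at most $qv(g)$.

Apply Theorem 6.2 separately to the even and odd blocks, with

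$$|t|=\min\Big\{\frac1{2b},\sqrt{\frac{\ln M}{Jqv(g)}}\Big\}.$$

The probability that its event $\Omega_J$ occurs and that a given partial sum exceeds $C_1\ln M/|t|$ in absolute value is at most $CM^{C-C_1}$. Take $C_1$ large and sum over $g$ and over the partial sums. The event $\Omega_J$ is the same for every $g$, and its complement has probability $O(J\alpha_q)$. This proves (4.3).

Davydov's inequality (see [13, Chapter 1]) bounds the covariance at lag $i$ by $C\alpha_{i-1}^{1-2/s}\|g\|_s^2$. Hence

$$v(g)\le C\|g\|_s^2\sum_{i\le q}i^{-a(1-2/s)}.$$

The sum is bounded if $a(1-2/s)>1$. Otherwise it is at most $Cq^{1-a(1-2/s)}\ln M$, and the last assertion follows from the identity

$$1+\frac{1-a(1-2/s)}{a+1}=2\big(\kappa(s)-1/s\big).\qquad■$$

### 4.3 Proof of (iii) and (iv)

Let $M$ run through the powers of 2, and consider $M/2<N\le M$. The exceptional probabilities in Lemma 4.1 are then summable.

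We first reduce to the grid $\Theta\cap(\theta_0+M^{-6}\mathbb Z)$. By the Cauchy–Schwarz inequality, both scores are $\frac12$-Hölder in $\theta$ with constant

$$Q_N=\Big(\int_\Theta\big(|\partial^2\ell_\theta|^2+|\partial^2\ell_\theta^N|^2\big)d\theta\Big)^{1/2},\qquad EQ_N\le C.$$

By Markov's inequality and the Borel–Cantelli lemma, $\sum_{i\le N}Q_N(Y_{i-1},Y_i)\le N^3$ eventually. So moving $\theta$ to the next grid point towards $\theta_0$ changes the sums by $O(1)$.

For (iii), consider the quotients $(\partial\ell_\theta-\partial\ell_{\theta_0})/(\theta-\theta_0)$ at grid points $\theta\ne\theta_0$. They are dominated by

$$F=\int_\Theta\frac{|\partial^2\ell_t|}{\max\{|t-\theta_0|,M^{-6}\}}\,dt,\qquad\|F\|_r\le C\ln M.$$

Since $\kappa(r)-1/r<1$, Lemma 4.1 proves (iii).

For (iv), apply the lemma with $s=4$ to all the functions $\Delta^N_\theta/\delta_N$. By (6c), they have an envelope of norm $O(M^{1/4})$. Thus

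$$|S_N(\Delta^N_\theta)|\le C\delta_N\big(\sqrt{N\ln N}+N^{\kappa(4)+\varepsilon}\big).\tag{4.4}$$

Also $\|\sup_\theta|\Delta_\theta^N|\|_r\le C$, by (5) and integration in $\theta$. So the lemma applies with $s=r$ to the functions $\Delta^N_\theta$, with an envelope of norm $O(M^{1/r})$. If $a(1-2/r)\le1$, it gives the bound $CN^{\kappa(r)+\varepsilon}$.

If $a(1-2/r)>1$, choose $s\in(2,r)$ with $a(1-2/s)>1$, and write

$$\Delta^N_\theta=(\Delta^N_\theta-\Delta^N_{\theta_0})+\zeta_N+(\Delta^N_{\theta_0}-\zeta_N).$$

The first term has $L^r$ norm $O(u)$. By (4.2) and interpolation, the second has $L^s$ norm $O(N^{-\eta'})$ for some $\eta'>0$. The third is a martingale difference with $L^2$ norm $O(\delta_N)$. Since $\sqrt v$ is a seminorm, $\sqrt{v(\Delta^N_\theta)}\le C(u+N^{-\eta'}+\delta_N)$.

In both cases, therefore,

$$|S_N(\Delta^N_\theta)|\le C(u+\delta_N)\sqrt{N\ln N}+C\sqrt N+CN^{\kappa(r)+\varepsilon}.\tag{4.5}$$

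Taking the smaller of (4.4) and (4.5) proves (iv). ■

## 5 Lower Bounds and Parameter Tuning

### 5.1 A common construction

Take $\Theta=[-1,1]$, $\theta_0=0$, the uniform prior and $f(\theta)=\theta$. We omit $f$ from the notation.

Let $\Lambda$ be the convolution of $\frac12e^{-|z|}$ with the uniform density on $[-\frac12,\frac12]$. Then $\Lambda(z)\asymp e^{-|z|}$, the function $\ln\Lambda$ is 1-Lipschitz, and every translate of $\Lambda$ is uniform modulo 1.

In each example the data have a continuous transition density $k(y,z)$ with these properties:

- $k$ is even in each variable;
- $k(y,\cdot)$ is a mixture of translates of $\Lambda$;
- the stationary chain satisfies (1), and $\ln k$ has moments of all orders.

Consequently $U_i=Y_i\bmod1$ is uniform and independent of $Y_0,\dots,Y_{i-1}$.

Functions on $[0,1]$ are extended periodically. Fix a nonzero, odd, periodic Lipschitz function $\chi$ with $|\chi|\le\frac12$ that vanishes on $[\frac14,\frac34]$. For an even continuous function $w$ with $0<w\le1$, put

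$$p_\theta=k\rho_\theta,\qquad\rho_\theta(y,z)=1+\theta w(y)\chi(z).$$

The density $\mu_\theta(z)=\int\mu(y)p_\theta(y,z)dy$ differs from $\mu$ by an odd function. It is therefore invariant for $p_\theta$, which is even in $y$. It is also positive, bounded and continuous.

The simulator will have density $k\rho^N_\theta$. Here $\rho^N\in C^{2,0,0}$ is positive and periodic in $z$, with $\int_0^1\rho^N_\theta dz=1$. We define it for large $N$, and put $\rho^N=\rho$ otherwise.

**Lemma 5.1** *Suppose that the following hold.*

**(R1)** *For each $N$, the function $1/\rho^N$ is bounded. The functions $\rho^N$, $\partial\rho^N/w$ and $\partial^2\rho^N$ are bounded and Lipschitz in $z$, uniformly in $(\theta,y)$.*

**(R2)** *$\big|\int_0^1\chi\,(\rho^N_\theta-\rho^N_0)dz\big|\ge c\,w(y)|\theta|$.*

**(R3)** *$\Gamma_N=\sup_\theta\max_{i\le2}|\partial^i\ln\rho^N_\theta|$ satisfies $\|\Gamma_N\|_r+E[\Gamma_N\rho^N_0]=O(1)$.*

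**(R4)** *$D=\sup_N\sqrt N|\rho^N_0-1|$ is finite everywhere, and $\sup_{N,\theta}E[(w+|\partial\ln\rho^N_\theta|)D]<\infty$.*

**(R5)** *$\big\|\sup_\theta|\partial\ln(\rho^N_\theta/\rho_\theta)|\big\|_4=O(\delta_N)$.*

*Then, with the Gaussian kernel, there are simulations and tuning parameters for which Assumption 2.1 holds. Moreover, $\hat E_N$ is a.s. within $O(N^{-2})$ of the mean of the density proportional to $\prod_{i\le N}\rho^N_\theta(Y_{i-1},Y_i)$.*

*Proof.* Take $m=N$ and $\tilde p^N=k\rho^N$. Simulate by applying the quantile function of $\tilde p^N_\theta(y,\cdot)$ to a uniform variable. For $\bar\rho^N=\bar p^N/k$ and a standard normal variable $\xi$,

$$\partial^i\bar\rho^N_\theta(y,z)=E_\xi\Big[\frac{k(y,z+h\xi)}{k(y,z)}\,\partial^i\rho^N_\theta(y,z+h\xi)\Big].$$

The ratio lies between $e^{-h|\xi|}$ and $e^{h|\xi|}$. By (R1), as $h\to0$, the functions $\bar\rho^N$, $\partial\bar\rho^N/w$ and $\partial^2\bar\rho^N$ converge uniformly to their counterparts for $\rho^N$. The same holds with $\ln\bar\rho^N$ and $\ln\rho^N$. Choose $h(N)$ so that these six errors are at most $\frac12\min\{c,1\}N^{-3}$, with $c$ from (R2).

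Testing against $\chi$ and using (R2) gives (4). Conditions (R3) and (R4) give (6b) with $c_1=k(D+2)$, and (R5) gives (6c). For (5), use (R3), the bound $\bar\rho^N_0\le2\rho^N_0$, and

$$\int|\ln k|\,k\,\rho^N_0\,dz\le C\int(1+|\ln k|)\,k\,dz.$$

This inequality holds on each unit interval, because $\ln k$ is 1-Lipschitz in $z$.

Now fix $N,y,z$. The derivative of the quantile $X$ satisfies $|\partial X|\le C_{N,y}e^{|X|}$. So $\theta\mapsto K((X-z)/h)$ is a bounded random element of $C^1(\Theta)$. By the law of large numbers in that space, $\hat p^N\to\bar p^N$ in $C^1(\Theta)$ as $n\to\infty$. We can therefore choose $n(N)$ so that the sum in (6a) is at most $N^{-2}$ uniformly in $\theta$, except with probability $2^{-N}$. The Borel–Cantelli lemma gives (6a).

Up to an additive constant, the simulated log-likelihood is then within $O(N^{-2})$ of $\sum_i\ln\rho^N_\theta(Y_{i-1},Y_i)$. It remains to treat the factor $\mu_\theta(Y_0)$ in (1.1). It is a positive affine function of $\theta$, common to both estimators, and we include it in the reference measure on $\Theta$. All densities on $\Theta$ in this section, including the one in the statement, are taken with respect to $\mu_\theta(Y_0)d\theta$. ■

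Put

$$L_N(\theta)=\ln\mu_\theta(Y_0)+\sum_{i=1}^N\ln\rho_\theta(Y_{i-1},Y_i),\qquad R_N(\theta)=\sum_{i=1}^N\ln\frac{\rho^N_\theta}{\rho_\theta}(Y_{i-1},Y_i).$$

By the ergodic theorem, $-2N\le L_N''\le-cN$ eventually. The maximiser $\hat\theta_N$ of $L_N$ satisfies $|\hat\theta_N|\asymp|L_N'(0)|/N=O(\lambda_N)$.

Suppose that $-4N\le R_N''\le0$ and $R_N'(\hat\theta_N)=o(N)$. Then the maximiser of $L_N+R_N$ is interior, and its distance from $\hat\theta_N$ is at least $|R_N'(\hat\theta_N)|/(6N)$. If $G''\le-cN$, integration by parts shows that the mean of the probability measure proportional to $e^Gd\theta$ is within $(cN)^{-1/2}$ of the maximiser of $G$. Hence, a.s. for large $N$,

$$|E_N-\hat E_N|\ge|R_N'(\hat\theta_N)|/(6N)-C_*/\sqrt N,\tag{5.1}$$

where $C_*$ depends only on $k,w,\chi$.

Two of the examples move mass to a set that the data avoid. Let $\sigma_N$ be the symmetric triangular probability density on

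$$I_N=[\tfrac12+2^{-N-2},\ \tfrac12+2^{-N-1}].$$

Almost surely, for large $N$, none of $U_1,\dots,U_N$ lies in $I_N$.

### 5.2 The term $\min\{\delta_N,\lambda_N\}$

Take $k(y,z)=\Lambda(z)$ and $w=1$. Let $d=20C_*\delta_N$, and put

$$\phi(\theta)=N^{-2}+d\big(\sqrt{d^2+\theta^2}-d\big),\qquad\rho^N_\theta=(1-\phi)\rho_\theta+\phi\,\sigma_N.$$

For large $N$ we have $\phi\le\frac12$, $|\phi'|\le d$, $0\le\phi''\le1$ and $\phi'^2\le2\phi$.

Conditions (R1) and (R2) are immediate. Off $I_N$, the function $\Gamma_N$ is bounded and the score error is at most $2d$. On $I_N$,

$$|\partial\ln\rho^N_\theta|\le|\phi'|/\phi\le\sqrt2N,\qquad\Gamma_N\le CN^2.$$

Since $\int_{I_N}\rho^N_0\le2^{-N}+N^{-2}$, conditions (R3) and (R5) follow. For (R4), note that $D\le1+\sum_jj^{-3/2}\sigma_j$ is finite and integrable. The contribution of $I_N$ is at most $CN(2^{-N}+N^{-3/2})$.

Eventually $R_N=N\ln(1-\phi)$, and (5.1) applies. Since $|\phi'(\theta)|\ge\min\{d,|\theta|\}/\sqrt2$,

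$$|E_N-\hat E_N|\ge\min\{2C_*\delta_N,\ |\hat\theta_N|/10\}-C_*/\sqrt N.\tag{5.2}$$

Here $L_N'(0)=\sum_{i\le N}\chi(U_i)+O(1)$. By the law of the iterated logarithm, $|\hat\theta_N|\ge c\lambda_N$ infinitely often. At those times (5.2) is at least $c\min\{\delta_N,\lambda_N\}$.

### 5.3 The term $\delta_N\sqrt{\ln N/N}$

Keep the same $k$ and $w$. Let $\epsilon_N(u)=\pm1$ according to the $N$th binary digit of $u$. Choose a Lipschitz function $\chi_N$ supported in $[\frac14,\frac34]$, with $|\chi_N|\le1$ and mean zero, that equals $\epsilon_N1_{[1/4,3/4]}$ outside a set of measure $2^{-N}$. Put

$$\rho^N_\theta=\rho_\theta+\delta_N\theta\chi_N=\rho_\theta\,(1+\delta_N\theta\chi_N).$$

Here $D=0$, and (R1)–(R5) are immediate. Also $-4\delta_N^2N\le R_N''\le0$. Almost surely, for large $N$,

$$R_N'(\hat\theta_N)=\delta_NT_N+O(\delta_N^2N\lambda_N),\qquad T_N=\sum_{i=1}^N\epsilon_N(U_i)1_{[1/4,3/4]}(U_i).$$

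Condition on the first two digits of all the $U_i$. The variables $T_N$, $N\ge3$, are then independent sums of $(\frac12+o(1))N$ random signs. By Stirling's formula, $T_N\ge\frac12\sqrt{N\ln N}$ has conditional probability $N^{-1/4+o(1)}$. By the Borel–Cantelli lemma, every interval $[M/2,M]$ with $M$ large contains such an $N$. For this $N$, (5.1) gives

$$|E_N-\hat E_N|\ge c\,\delta_N\sqrt{\ln N/N}-C_*/\sqrt N.\tag{5.3}$$

*Proof of Theorem 2.4 (i).* Suppose that $\delta_M\ge\sqrt{\ln\ln M/\ln M}$ for infinitely many $M$. For these $M$ and $N\in[M/2,M]$, monotonicity gives $\delta_N\sqrt{\ln N/N}\ge c\lambda_N$. So the right side of (5.3) is at least $cA_N$.

Otherwise $A_N\le2\min\{\delta_N,\lambda_N\}$ eventually, and Section 5.2 applies. ■

### 5.4 The term $B_N$

The chain will have one trap for each sample size, and the $N$th simulator will be wrong only in trap $N$. Chains with long holding times are a standard source of mixing counterexamples; see Doukhan, Massart and Rio [5].

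**The chain.** For $j\ge10$ put

$$\Lambda_j(z)=\tfrac12\big(\Lambda(z-j^3)+\Lambda(z+j^3)\big),\qquad t_j=j^{1/(a+1)},\qquad v_j=\frac{c}{j^2\ln j},\qquad u_j=v_jt_j,$$

with $c$ chosen so that $\sum u_j=1$. Let $g=\sum v_j\Lambda_j$, $\bar v=\sum v_j$ and $\mu=\sum u_j\Lambda_j$. Define $k$ by

$$\mu(y)k(y,z)=\sum_j(u_j-v_j)\Lambda_j(y)\Lambda_j(z)+g(y)g(z)/\bar v.$$

The transition operator $P$ is self-adjoint and positive semidefinite on $L^2(\mu)$. We have $c\,g(y)g(z)\le k\le1$ and $g\ge v_j\Lambda_j$. Since $\sum_ju_j|\ln v_j|^s<\infty$ for every $s$, all moments of $\ln k$ are finite.

We verify (1) by a weak Poincaré inequality, following the method of Röckner and Wang [14]. Let $\varphi$ be centred with oscillation at most 1. Put $\mathcal E=\langle\varphi,(1-P)\varphi\rangle$ and $\bar\varphi=\int\varphi g/\bar v$. Then $\mathcal E\ge\int(\varphi-\bar\varphi)^2g$, so for every $t>0$,

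$$\|\varphi\|_2^2\le\int(\varphi-\bar\varphi)^2\mu\le t\,\mathcal E+\sum_{t_j>t}u_j\le t\,\mathcal E+Ct^{-a}.$$

Optimising over $t$ gives

$$\|P\varphi\|_2^2\le\|\varphi\|_2^2-\mathcal E\le\|\varphi\|_2^2-c\|\varphi\|_2^{2+2/a}.$$

Iteration yields $\|P^i\varphi\|_2^2\le Ci^{-a}$. The Markov property, self-adjointness and the Cauchy–Schwarz inequality now give $\alpha_{2i}\le Ci^{-a}$.

The $j$th trap is $V_j=\{y:\big||y|-j^3\big|\le j\}$. Let $\beta_j(y)=(1-\mathrm{dist}(y,V_j))_+$. On the support of $\beta_j$ we have $\Lambda_j\ge ce^{-j}$, while $\Lambda_l\le Ce^{-j^2}$ for $l\ne j$. So $\mu\le(1+e^{-j})u_j\Lambda_j$ there, for large $j$. It follows that

$$P(\beta_j(Y_0)>0)\le2u_j,\qquad\int_{V_j}k(y,z)dz\ge1-2/t_j\quad(y\in V_j).\tag{5.4}$$

**The simulator.** Take $w(y)=(1+y^2)^{-1}$. Fix a nonzero Lipschitz function $\omega$ supported in $[\frac14,\frac12]$, with $0\le\omega\le1$. Put

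$$\gamma_N=\min\{u_N^{-1/r},\ \delta_Nu_N^{-1/4},\ N/t_N\},\qquad\tau=\gamma_N\beta_N(y)(2-\theta),$$

$$\psi=\int_0^1(1-e^{-\tau\omega})dz,\qquad\rho^N_\theta=\theta w\chi+e^{-\tau\omega}+\psi\,\sigma_N.$$

Conditions (R1) and (R2) hold, since $\beta_N$ has compact support and $\chi$ vanishes on $[\frac14,\frac34]$.

Off $I_N$ we have $\rho^N_\theta=\rho_\theta e^{-\tau\omega}$, and on $I_N$ we have $\rho^N_\theta=1+\psi\sigma_N$. The inequalities $x\le e^x-1$ and $x^2\le2(e^x-1)$, for $x\ge0$, give $|\psi'|\le\psi$ and $|\psi''|\le2\psi$. Therefore

$$\Gamma_N\le C+C1_{\{\beta_N>0\}}(\gamma_N+N1_{I_N}),\qquad|\partial\ln(\rho^N_\theta/\rho_\theta)|\le1_{\{\beta_N>0\}}(\gamma_N+1_{I_N}).$$

Conditions (R3) and (R5) follow from (5.4), the definition of $\gamma_N$, and $u_N\le C/N$.

For (R4), the functions $\rho^j_0-1$ have disjoint supports in $y$, and $\int_0^1|\rho^j_0-1|dz\le2\min\{1,2\gamma_j\}$. Hence $D$ is finite and $E[wD]\le C\sum_jj^{1/2-6}$. Since $|\partial\ln\rho_\theta|\le w$, the remaining contribution is at most

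$$Cu_N\sqrt N(\gamma_N+1)\min\{1,2\gamma_N\}\le Cu_N\gamma_N\sqrt N\le C/\sqrt N.$$

**The error.** Eventually $R_N(\theta)=s_N(\theta-2)$, where

$$s_N=\gamma_N\sum_{i=1}^N\beta_N(Y_{i-1})\,\omega(U_i)\ge0.$$

We claim that a.s. $s_N\ge c\gamma_Nt_N$ infinitely often. For large $i$,

$$P\Big(Y_{i+1}\in\bigcup_{2i\le j\le3i}V_j\ \Big|\ Y_0,\dots,Y_i\Big)\ge\frac{c\,1_{\{|Y_i|\le1\}}}{i\ln i}.$$

The right side has infinite sum a.s., by the ergodic theorem and summation by parts. By the conditional Borel–Cantelli lemma, infinitely many such entrances occur.

After an entrance into $V_j$, consider the next $l=\lfloor t_j/8\rfloor$ steps. By (5.4), the chain stays in $V_j$ with conditional probability at least $\frac34$. For large $j$, the corresponding values of $\omega$ sum to at least $\frac l2\int_0^1\omega$ with conditional probability at least $\frac34$. So both happen with conditional probability at least $\frac12$. By Lévy's zero-one law, both happen after infinitely many entrances. These steps end before time $j$, which proves the claim with $N=j$.

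Let $\Psi(s)$ be the mean of the probability measure proportional to $e^{L_N(\theta)+s\theta}d\theta$. Then $\Psi'(s)$ is its variance. For $0\le s\le cN$, its mode lies in $[-\frac12,\frac12]$. Since $L_N''\ge-2N$, its Lebesgue density is at most $C\sqrt N$, so its variance is at least $c/N$. As $\Psi$ is increasing,

$$\hat E_N-E_N=\Psi(s_N)-\Psi(0)+O(N^{-2})\ge c\min\{1,s_N/N\}-O(N^{-2}).$$

Finally, $t_Nu_N^{-1/s}\asymp N^{\kappa(s)}(\ln N)^{1/s}$. Hence

$$\gamma_Nt_N/N\ge c\min\{1,(\ln N)^{1/r}B_N\}.$$

Since $B_N\ge1/N$ for large $N$, Theorem 2.4 (ii) follows. ■

### 5.5 Conclusion: the conditions on $a$, $r$ and $\delta_N$

*Proof of Corollary 2.5.* The function $\kappa$ is decreasing, and

$$\kappa(s)<1\iff a(s-2)>1,\qquad\kappa(s)<\tfrac12\iff(a-1)(s-4)>6.$$

(i) If $a>\frac12$ and $\delta_N=O(N^{-1/2})$, then $\kappa(4)<1$, and Theorem 2.3 gives (1.2). If $a\le\frac12$, then $\kappa(4)\ge1$ and $\kappa(r)>\frac23$. So $B_N\ge N^{-1/2}$, and Theorem 2.4 (ii) contradicts (1.2).

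Suppose finally that $\sqrt N\delta_N\to\infty$ along a subsequence. In Section 5.2, $\sqrt N|\hat\theta_N|$ is a.s. unbounded along that subsequence, by the central limit theorem and Kolmogorov's zero-one law. Then (5.2) contradicts (1.2).

(ii) If $\kappa(r)<1$, apply Theorem 2.3. Otherwise take $\delta_N=(\ln N)^{-1/r}$ in Theorem 2.4 (ii). Then $|E_N-\hat E_N|\ge c$ infinitely often, while $E_N\to\theta_0$.

(iii) Here $N^\varepsilon B_N=o(N^{-1/2})$ for small $\varepsilon$. Apply Theorems 2.3 and 2.4 (i), and note that $\delta_N$ may tend to zero arbitrarily slowly.

(iv) Here $\kappa(r)>\frac12$. Take $\delta_N=1/\ln N$ in Theorem 2.4 (ii). ■

## 6 Appendix

### 6.1 A Bernstein inequality with one exceptional event

In this section $(Y_i)$ is any stationary Markov chain, with marginal law $\mu$ and transition operator $P$. Fix a lag $q$. Let $\Pi$ be the projection onto the constants in $L^2(\mu)$, and put $T=P^q-\Pi$. Then

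$$\langle\varphi,T\psi\rangle=\mathrm{Cov}(\varphi(Y_0),\psi(Y_q)),\qquad\|T\|\le1,\qquad T1=T^*1=0.$$

The first lemma says that $P^q$ has a spectral gap once a small set is removed. For finite graphs this principle is due to Alon et al. [1], who use Grothendieck's inequality. We give a direct proof. Its second half is a simple form of the converse to the expander mixing lemma of Bilu and Linial [3].

**Lemma 6.1** *There is a set $G$ with $\mu(G^c)\le2^{12}\alpha_q$ and $\|1_GT1_G\|\le\frac18$.*

*Proof.* Call a set $A$ bad if it has subsets $B,B'$ with $|\langle1_B,T1_{B'}\rangle|>2^{-10}\mu(A)$. Bad sets have positive measure, so a maximal disjoint family $(A_j)$ of them is countable. Let $G$ be the complement of its union.

Let $B_j,B_j'$ be the corresponding subsets, and let $s_j$ be the sign of $\langle1_{B_j},T1_{B_j'}\rangle$. For independent random signs $\epsilon_j$ and any finite subfamily,

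$$2^{-10}\sum_j\mu(A_j)\le E\Big\langle\sum_j\epsilon_js_j1_{B_j},\ T\sum_j\epsilon_j1_{B_j'}\Big\rangle\le4\alpha_q,$$

because both functions are bounded by 1. This gives the bound on $\mu(G^c)$.

For $B,B'\subset G$, the set $B\cup B'$ is not bad. Together with the trivial covariance bound, this gives

$$|\langle1_B,T1_{B'}\rangle|\le\min\big\{\mu(B),\ \mu(B'),\ 2^{-10}(\mu(B)+\mu(B'))\big\}.$$

For nonnegative $\varphi,\psi\in L^2(\mu)$ supported in $G$, write

$$\langle\varphi,T\psi\rangle=\int_0^\infty\!\!\int_0^\infty\langle1_{\{\varphi>s\}},T1_{\{\psi>t\}}\rangle\,ds\,dt.$$

Use the first bound when $t<s/32$, the second when $s<t/32$, and the third otherwise. This gives

$$|\langle\varphi,T\psi\rangle|\le\tfrac1{32}\big(\|\varphi\|_2^2+\|\psi\|_2^2\big).$$

For signed functions, splitting into positive and negative parts doubles the constant. Taking unit vectors proves the lemma. ■

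The next proof perturbs the transition operator, as is usual for chains with a spectral gap (Lezaud [12]).

**Theorem 6.2** *For $J\ge1$ let $\Omega_J=\{Y_{jq}\in G\text{ for }0\le j\le J\}$, so that $P(\Omega_J^c)\le2^{12}(J+1)\alpha_q$. Let $u$ be any measurable function for which the variables $U_j=u(Y_{jq},\dots,Y_{(j+1)q})$ are centred, bounded by $b$, and of variance $\sigma^2$. Let $I\subset\{0,\dots,J-1\}$ be an arithmetic progression with step 2 and $k$ terms. Then, for $|t|\le1/b$ and an absolute constant $C$,*

$$E\Big[\exp\Big(t\sum_{j\in I}U_j\Big);\ \Omega_J\Big]\le\exp\big(Ck(t^2\sigma^2+\alpha_q)\big).$$

*Proof.* Define

$$Z=1_G(Y_0)e^{tU_0}1_G(Y_q),\qquad D\varphi=E[Z\varphi(Y_q)\mid Y_0].$$

Then $\|D\|\le e$ and $D=1_GD1_G$. By the Markov property, the left side of the inequality is at most

$$m_k=\langle1,D(P^qD)^{k-1}1\rangle.$$

Substitute $P^q=\Pi+T$ and split at the first occurrence of $\Pi$. With $m_0=1$, this gives

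$$m_k=\sum_{l=1}^kw_l\,m_{k-l},\qquad w_l=\langle1,D(TD)^{l-1}1\rangle.$$

First, $0\le w_1\le Ee^{tU_0}\le1+t^2\sigma^2$. Next, put $\eta=2|t|\sigma+\sqrt{2\mu(G^c)}$, so that $\|Z-1\|_2\le\eta$. Both $D1$ and $D^*1$ are conditional expectations of $Z$, so they are within $\eta$ of 1 in $L^2(\mu)$. Since $T1=T^*1=0$,

$$|w_2|=|\langle D^*1-1,T(D1-1)\rangle|\le\eta^2.$$

For $l\ge3$, Lemma 6.1 gives

$$|w_l|=\big|\big\langle T^*D^*1,\ D(TD)^{l-3}\,TD1\big\rangle\big|\le e\,(e/8)^{l-3}\eta^2.$$

Thus $\sum_l|w_l|\le1+t^2\sigma^2+6\eta^2$. By induction, $m_k\le(1+t^2\sigma^2+6\eta^2)^k$, which proves the theorem. ■
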